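\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\G}{\mathbf{G}}

\begin{document}

\title{A Short Convergence Proof for Zeroth-Order\\ Momentum Gradient Tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zeroth-Order Momentum Gradient Tracking (ZO-MGT), due to Su, Tong, and Sun, minimizes a non-convex sum over a network using only function values. Their main theorem gives an $\mathcal O(1/T)$ rate up to an error floor whose heterogeneity term is quadratic in $1-\beta$, where $\beta$ is the momentum factor. We give a short, self-contained proof that reduces the analysis to three inequalities among three numbers. It keeps the assumptions and the leading constant, and it lowers the smoothing term from $\mu^2L^2d^3$ to $\mu^2L^2d^2$. The original statement leaves its step-size constants unspecified. We supply values that are optimal up to a factor depending only on the spectral gap, and we show that the values in the original proof do not suffice. We also restore an initialization term that is necessary when the agents start from different points.
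\end{abstract}

\begin{IEEEkeywords}
Distributed optimization, zeroth-order methods, gradient tracking, momentum, small-gain argument.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{M}{any} problems in learning and control ask $N$ agents, who talk only to their neighbors, to solve
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}F(x)=\frac1N\sum_{i=1}^N f_i(x),
\end{equation}
where $f_i$ is private to agent $i$. Gradient tracking \cite{qu,nedic} compensates for differences among the $f_i$ by maintaining a running estimate of the average gradient. When only function values can be observed, gradients are replaced by finite differences along random directions \cite{spall,duchi,tang}. The variance of these estimates grows with the local gradients, so heterogeneity returns as noise.

Su, Tong, and Sun \cite{su} introduced ZO-MGT, which tracks a moving average of such estimates. In the notation of Section~\ref{sec:problem}, their Theorem~1 states the following. If $1-\beta\le N/(16d)$ and
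\begin{equation}\label{eq:su-step}
\eta\le\min\left\{\frac1{2L},\ \frac{1-\beta}{\sqrt8\,\beta L},\ \frac{(1-\rho)^2}{L\sqrt{8C_\Xi C_1}}\right\}
\end{equation}
for positive constants $C_\Xi,C_1$ that do not depend on $T$ or $\eta$, then
\begin{equation}\label{eq:su-bound}
\frac1T\sum_{k=0}^{T-1}\E\|\nabla F(\bar x_k)\|^2\le\frac{8(\tilde V_0-F^\star)}{\eta T}
+\mathcal O\!\left(\mu^2L^2d^3+\frac{(1-\beta)^2d}{N}\zeta^2\right),
\end{equation}
where $\tilde V_0$ is an initial energy.

Existing analyses of momentum tracking follow several coupled errors. The proof in \cite{su} rests on five lemmas, with recursions for the consensus error, the tracking error, and the distance from the momentum to the true gradient. Xu \emph{et al.} \cite{xu} analyze the same updates with a general biased oracle through seven lemmas. Related first-order methods are treated by Takezawa \emph{et al.} \cite{takezawa} and by Huang, Pu, and Nedi\'c \cite{huang}, the latter with a Lyapunov function of five terms.

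Our proof borrows two ideas. The first is the extrapolated sequence along which the heavy-ball method takes plain gradient steps, due to Ghadimi \emph{et al.} \cite{ghadimi} and used for stochastic methods in \cite{liu,defazio,huang}. Up to their weights, both terms of our potential already occur in the larger Lyapunov functions of \cite{defazio,huang}. The second is to bound norms of whole trajectories and close a single feedback loop, as in the small-gain analysis of Nedi\'c, Olshevsky, and Shi \cite{nedic}. The contributions are the following.

\begin{enumerate}
\item We prove \eqref{eq:su-bound} from three short lemmas. One scalar residual carries both the finite-difference error and the disagreement between agents. The network is handled by the triangle inequality alone. No recursion for the distance from the momentum to the gradient is needed.

\item The same proof gives an explicit error floor for every step size that the argument of \cite{su} can treat, with a smoothing term smaller by a factor of $d$.

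\item We settle two points about the statement. First, our $C_\Xi C_1$ differs from the value computed in the proof in \cite{su}. With that value, \eqref{eq:su-bound} is false if the hidden constant is independent of $\beta$. For fixed $\rho$, our step-size range is the largest possible up to a constant factor. Second, our $\tilde V_0$ has the form printed in \cite{su} when the agents start together. Otherwise it includes their initial disagreement. The proof in \cite{su} also puts this term into $\tilde V_0$, but the printed formula omits it, and we show that it cannot be omitted.
\end{enumerate}

Section~\ref{sec:problem} describes the setting. Section~\ref{sec:analysis} contains the entire convergence proof. Section~\ref{sec:examples}, which that proof does not use, gives the examples behind the third item. Section~\ref{sec:conclusion} concludes.

\section{Problem and Algorithm}\label{sec:problem}

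\subsection{Notation}

The vectors $x_{k,i},\hat g_{k,i},m_{k,i},y_{k,i}\in\R^d$ held by agent $i$ at iteration $k$ form the rows of $\X_k,\G_k,\M_k,\Y_k$. Their averages over $i$ are $\bar x_k,\bar g_k,\bar m_k,\bar y_k$. Let $J=\frac1N\mathbf 1\mathbf 1^\top$ and $\Pi=I-J$. The initial disagreement is $\Xi_0=\frac1N\|\Pi\X_0\|_F^2$. For a fixed horizon $T\ge1$, a sequence $\mathbf V$ of random matrices with $N$ rows is measured in the $L^2$ norm
\[
\|\mathbf V\|_T=\Big(\frac1N\sum_{k=0}^{T-1}\E\|\mathbf V_k\|_F^2\Big)^{1/2}.
\]

\subsection{Problem Formulation}

The agents solve \eqref{eq:problem} by exchanging vectors through a mixing matrix $W\in\R^{N\times N}$. Each of the following is assumed in \cite{su}.

\begin{assumption}\label{as:smooth}
Every $\nabla f_i$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}\label{as:lower}
$F(x)\ge F^\star>-\infty$ for all $x$.
\end{assumption}

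\begin{assumption}\label{as:mix}
$W\mathbf 1=\mathbf 1$, $\mathbf 1^\top W=\mathbf 1^\top$, and $\|W-J\|_2\le\rho<1$.
\end{assumption}

\begin{assumption}\label{as:het}
$\frac1N\sum_{i}\|\nabla f_i(x)-\nabla F(x)\|^2\le\zeta^2$ for all $x$.
\end{assumption}

\subsection{Algorithm Description}

Fix a step size $\eta>0$, a radius $\mu>0$, and a momentum factor $\beta\in(0,1)$. Throughout we abbreviate
\[
a=1-\beta,\qquad r=1-\rho.
\]
With independent directions $u_{k,i}$ uniform on $\{-1,1\}^d$, ZO-MGT forms the estimates
\[
\hat g_{k,i}=\frac{f_i(x_{k,i}+\mu u_{k,i})-f_i(x_{k,i})}{\mu}\,u_{k,i}.
\]
It starts from any given $\X_0$, sets $\Y_0=\M_0=\G_0$, and for $k\ge1$ computes
\begin{equation}\label{eq:alg}
\X_k=W\X_{k-1}-\eta\Y_{k-1},\qquad
\M_k=\beta\M_{k-1}+a\G_k,\qquad
\Y_k=W\Y_{k-1}+\M_k-\M_{k-1}.
\end{equation}
We write $\E_k$ for expectation conditional on the directions drawn before iteration $k$; these determine $\X_k$. Each iterate takes finitely many values, so all expectations are finite.

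\section{Theoretical Analysis}\label{sec:analysis}

Assumptions~\ref{as:smooth}--\ref{as:het} are in force in this section. We work with three numbers: the size $A$ of the true gradients, the size $B$ of the estimates, and the size $D$ of a residual. Lemma~\ref{lem:B} bounds $B$, Lemma~\ref{lem:D} bounds $D$, and Lemma~\ref{lem:A} bounds $A$. Theorem~\ref{thm:main} follows by substitution.

\subsection{Preliminaries and Auxiliary Variables}

We compare each difference quotient directly with the directional derivative at the \emph{average} iterate. That is, we define scalars $s_{k,i}$ by
\begin{equation}\label{eq:s}
\hat g_{k,i}=\big(\langle\nabla f_i(\bar x_k),u_{k,i}\rangle+s_{k,i}\big)\,u_{k,i}.
\end{equation}
Stack them into $\mathbf s_k\in\R^N$, let $h_k=\E_k\bar g_k$, and put
\[
A=\Big(\sum_{k=0}^{T-1}\E\|\nabla F(\bar x_k)\|^2\Big)^{1/2},\qquad B=\|\G\|_T,\qquad D=\|\mathbf s\|_T.
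\]

\begin{lemma}\label{lem:B}
The estimates satisfy
\[
B^2\le2d\,(A^2+D^2+T\zeta^2)\qquad\text{and}\qquad
\sum_{k=0}^{T-1}\E\|h_k-\nabla F(\bar x_k)\|^2\le D^2.
\]
\end{lemma}

\begin{IEEEproof}
Since $\|u_{k,i}\|^2=d$ and $\E_k[u_{k,i}u_{k,i}^\top]=I$, \eqref{eq:s} gives
\[
\E_k\|\hat g_{k,i}\|^2\le2d\big(\|\nabla f_i(\bar x_k)\|^2+\E_ks_{k,i}^2\big),\qquad
h_k-\nabla F(\bar x_k)=\frac1N\sum_i\E_k[s_{k,i}u_{k,i}].
\]
The first claim follows because $\frac1N\sum_i\|\nabla f_i\|^2\le\|\nabla F\|^2+\zeta^2$. The coordinates of $u_{k,i}$ are orthonormal random variables, so Bessel's inequality gives $\|\E_k[s_{k,i}u_{k,i}]\|^2\le\E_ks_{k,i}^2$. The second claim follows by convexity of $\|\cdot\|^2$.
\end{IEEEproof}

\subsection{Recursive Error Bounds}

The residual is controlled by the disagreement $\Pi\X$, which is obtained from $\G$ through three contracting linear recursions.

\begin{lemma}\label{lem:D}
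Let $B_0=(\frac1N\E\|\G_0\|_F^2)^{1/2}$. Then
\[
D\le D_0+\frac{2\eta La}{r^2}\,B,\qquad\text{where}\quad
D_0=\frac{\mu Ld\sqrt T}{2}+\frac{L\sqrt{\Xi_0}}{r}+\frac{2\eta LB_0}{r^2}.
\]
\end{lemma}

\begin{IEEEproof}
By smoothness, $s_{k,i}$ is within $\mu Ld/2$ of $\langle\nabla f_i(x_{k,i})-\nabla f_i(\bar x_k),u_{k,i}\rangle$, whose conditional second moment is at most $L^2\|x_{k,i}-\bar x_k\|^2$. Hence
\begin{equation}\label{eq:DX}
D\le\tfrac12\mu Ld\sqrt T+L\|\Pi\X\|_T.
\end{equation}
Since $\Pi W=(W-J)\Pi$, the updates \eqref{eq:alg} give, for $k\ge1$,
\begin{align*}
\M_k&=\beta\M_{k-1}+a\G_k,\\
\Pi\Y_k&=(W-J)\Pi\Y_{k-1}+a\Pi(\G_k-\M_{k-1}),\\
\Pi\X_k&=(W-J)\Pi\X_{k-1}-\eta\Pi\Y_{k-1}.
\end{align*}
Apply the triangle inequality for $\|\cdot\|_T$ to each line, counting the term $k=0$ separately. Delaying a sequence by one step does not increase its norm, so
\begin{align*}
\|\M\|_T&\le B_0+\beta\|\M\|_T+aB,\\
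\|\Pi\Y\|_T&\le B_0+\rho\|\Pi\Y\|_T+aB+a\|\M\|_T,\\
\|\Pi\X\|_T&\le\sqrt{\Xi_0}+\rho\|\Pi\X\|_T+\eta\|\Pi\Y\|_T.
\end{align*}
The first two lines give $r\|\Pi\Y\|_T\le2(B_0+aB)$. The third then gives $r\|\Pi\X\|_T\le\sqrt{\Xi_0}+2\eta(B_0+aB)/r$. Insert this into \eqref{eq:DX}.
\end{IEEEproof}

\subsection{Global Convergence Rate}

It remains to study the average iterate, which follows the heavy-ball method.

\begin{lemma}\label{lem:A}
Let $\Delta=F(\bar x_0)-F^\star+\frac{\eta}{2a}\E\|\bar m_0-\nabla F(\bar x_0)\|^2$. If $(1+\beta)\eta L\le a$, then
\[
A^2\le\frac{2\Delta}{\eta}+D^2+\frac{(1+\beta)\eta L}{N}\,B^2.
\]
\end{lemma}

\begin{IEEEproof}
Averaging \eqref{eq:alg} shows that $\bar y_k-\bar m_k$ keeps its initial value $0$, so $\bar x_{k+1}=\bar x_k-\eta\bar m_k$. For $k\ge1$ set $z_k=\bar x_k-\frac{\eta\beta}{a}\bar m_{k-1}$. Then
\begin{equation}\label{eq:z}
z_1=\bar x_0-\tfrac\eta a\bar m_0,\qquad z_{k+1}=\bar x_k-\tfrac\eta a\bar m_k=z_k-\eta\bar g_k.
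\end{equation}
Let $c=L\eta^2\beta/(2a)$ and $v_k=\E_k\|\bar g_k-h_k\|^2$. By smoothness, $\eta\|\nabla F(z_k)-\nabla F(\bar x_k)\|\le2c\|\bar m_{k-1}\|$, and therefore
\begin{align}
\E_kF(z_{k+1})-F(z_k)&\le-\eta\langle\nabla F(z_k),h_k\rangle+\tfrac{L\eta^2}2\big(\|h_k\|^2+v_k\big)\notag\\
&\le-\eta\langle\nabla F(\bar x_k),h_k\rangle+c\|\bar m_{k-1}\|^2+c\|h_k\|^2+\tfrac{L\eta^2}2\big(\|h_k\|^2+v_k\big).\label{eq:F}
\end{align}
By convexity of $\|\cdot\|^2$,
\begin{equation}\label{eq:m}
\E_k\|\bar m_k\|^2=\|\beta\bar m_{k-1}+ah_k\|^2+a^2v_k\le(1-a)\|\bar m_{k-1}\|^2+a\|h_k\|^2+a^2v_k.
\end{equation}
Put $\Phi_k=F(z_k)+\frac ca\|\bar m_{k-1}\|^2\ge F^\star$, and add $c/a$ times \eqref{eq:m} to \eqref{eq:F}. The term $c\|\bar m_{k-1}\|^2$ cancels. The coefficient of $\|h_k\|^2$ is $2c+\frac{L\eta^2}2=\frac{(1+\beta)L\eta^2}{2a}\le\frac\eta2$. Completing the square gives
\begin{equation}\label{eq:step}
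\E_k\Phi_{k+1}-\Phi_k\le\frac\eta2\Big(\|h_k-\nabla F(\bar x_k)\|^2-\|\nabla F(\bar x_k)\|^2+(1+\beta)\eta L\,v_k\Big).
\end{equation}
For the first step, smoothness and the same bound on $\eta$ give
\begin{align}
\Phi_1-F(\bar x_0)&\le-\frac\eta a\langle\nabla F(\bar x_0),\bar m_0\rangle+\frac{(1+\beta)L\eta^2}{2a^2}\|\bar m_0\|^2\notag\\
&\le\frac\eta{2a}\Big(\|\bar m_0-\nabla F(\bar x_0)\|^2-\|\nabla F(\bar x_0)\|^2\Big).\label{eq:first}
\end{align}
Add \eqref{eq:first} to \eqref{eq:step} for $1\le k<T$ and take expectations. Since $\Phi_T\ge F^\star$ and $a\le1$,
\[
A^2\le\frac{2\Delta}\eta+\sum_{k=1}^{T-1}\E\|h_k-\nabla F(\bar x_k)\|^2+(1+\beta)\eta L\sum_{k=1}^{T-1}\E v_k.
\]
The first sum is at most $D^2$ by Lemma~\ref{lem:B}. The agents sample independently, so $v_k\le N^{-2}\E_k\|\G_k\|_F^2$ and the second sum is at most $B^2/N$.
\end{IEEEproof}

We now combine the three lemmas. Part (ii) below is the theorem of \cite{su}.

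\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:smooth}--\ref{as:het} hold and $1-\beta\le N/(16d)$. With $C_{init}=60/(Nr^4)$, define
\[
\tilde V_0=F(\bar x_0)+\frac\eta{1-\beta}\E\|\bar m_0-\nabla F(\bar x_0)\|^2+C_{init}\,\eta\,\big(\E\|\G_0\|_F^2+NL^2\Xi_0\big).
\]
\begin{enumerate}
\item[(i)] If
\begin{equation}\label{eq:range}
\eta L\le\min\left\{\frac a{1+\beta},\ \frac{r^2}{a\sqrt{32d}}\right\},
\end{equation}
then for every $T\ge1$,
\begin{equation}\label{eq:main}
\frac1T\sum_{k=0}^{T-1}\E\|\nabla F(\bar x_k)\|^2\le\frac{8(\tilde V_0-F^\star)}{\eta T}+30\mu^2L^2d^2+4\gamma\zeta^2,
\end{equation}
where
\begin{equation}\label{eq:gamma}
\gamma=\frac{2(1+\beta)\eta Ld}{N}+\frac{20\eta^2L^2a^2d}{r^4}.
\end{equation}
\item[(ii)] Take any $C_\Xi,C_1>0$ with $C_\Xi C_1=\max\{N/4,\ r^4/(2a^4)\}$. If $\eta$ satisfies \eqref{eq:su-step}, then for every $T\ge1$,
\[
\frac1T\sum_{k=0}^{T-1}\E\|\nabla F(\bar x_k)\|^2\le\frac{8(\tilde V_0-F^\star)}{\eta T}+30\mu^2L^2d^2+48\,\frac{(1-\beta)^2d}{N}\zeta^2.
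\]
In particular, \eqref{eq:su-bound} holds with an absolute hidden constant.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
(i) Add $D^2$ to both sides of Lemma~\ref{lem:A}. Bound $2D^2$ on the right by Lemma~\ref{lem:D} and $2(x+y)^2\le10x^2+\frac52y^2$, and then apply Lemma~\ref{lem:B}:
\[
A^2+D^2\le\frac{2\Delta}\eta+10D_0^2+\frac\gamma{2d}B^2\le\frac{2\Delta}\eta+10D_0^2+\gamma\,(A^2+D^2+T\zeta^2).
\]
By \eqref{eq:range}, $\gamma\le\frac{2ad}N+\frac58\le\frac34$. Hence $A^2\le8\Delta/\eta+40D_0^2+4\gamma T\zeta^2$. Since $\eta L\le1$ and $r\le1$, the Cauchy--Schwarz inequality gives
\[
40D_0^2\le30T\mu^2L^2d^2+\frac{480}{r^4}\big(B_0^2+L^2\Xi_0\big).
\]
Dividing by $T$ yields \eqref{eq:main}.

(ii) The last entry of \eqref{eq:su-step} now reads
\begin{equation}\label{eq:range2}
\eta L\le\min\big\{a^2/2,\ r^2/\sqrt{2N}\big\}.
\end{equation}
This implies \eqref{eq:range}, because $32da^2\le2N$. It also gives $\gamma\le(2+10)\,a^2d/N$.
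\end{IEEEproof}

\begin{remark}
Part (i) covers every step size that the argument of \cite{su} can treat. Besides \eqref{eq:su-step}, that argument requires $512dL^2a^2\eta^2\le(1-\rho^2)^4$ in the proof of its Lemma~4. As $1-\rho^2\le2r$, this implies the second bound in \eqref{eq:range}. For $\beta<3/5$ it also implies the first, since $\eta L\le1/(22a)\le a/2$. For $\beta\ge3/5$ the first bound follows from \eqref{eq:su-step}, since $\sqrt8\,\beta\ge1+\beta$.
\end{remark}

\section{Analytical Examples}\label{sec:examples}

This section shows that the constants and the initial energy in Theorem~\ref{thm:main} reflect the behavior of the algorithm.

\subsection{Setup}

Let $N$ be even, $d\ge2$, and $\X_0=0$, and let $W$ be any matrix satisfying Assumption~\ref{as:mix}. With superscripts denoting coordinates, consider
\[
f_i(x)=(-1)^i\zeta x^{(1)}+\sum_{j=2}^d\varphi(x^{(j)}),
\]
where $\varphi\ge0$ and $\varphi'$ is $L$-Lipschitz. Assumptions~\ref{as:smooth}--\ref{as:het} hold. For $j\ge2$, independence of the coordinates of $u_{k,i}$ gives
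\begin{equation}\label{eq:mean}
\E_k\hat g_{k,i}^{(j)}=\frac1{2\mu}\int_{-\mu}^{\mu}\varphi'\big(x_{k,i}^{(j)}+t\big)\,dt.
\end{equation}
It also gives $\E_k[(\hat g_{k,i}^{(j)}-w)\,u_{k,i}^{(1)}u_{k,i}^{(j)}]=(-1)^i\zeta$ for any $w$ determined before iteration $k$. Consequently,
\begin{equation}\label{eq:spread}
\E_k\big|\hat g_{k,i}^{(j)}-w\big|\ge\zeta.
\end{equation}

\subsection{Results and Discussion}

Let $\ell=\limsup_{T\to\infty}\frac1T\sum_{k<T}\E\|\nabla F(\bar x_k)\|^2$ be the error floor. Each term of \eqref{eq:gamma} has a matching lower bound, apart from the dependence on $\rho$. The first reflects the known fact that momentum does not change the stationary variance to first order in the step size \cite{gitman}. Its proof is the classical Yule--Walker calculation.

\begin{proposition}\label{prop:lower}
Let $\eta L\le1$ and $\mu>0$.
\begin{enumerate}
\item[(i)] If $\varphi(t)=\frac L2t^2$, then $\ell\ge\eta L(d-1)\zeta^2/(2N)$.
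\item[(ii)] If $\varphi(t)=\frac L4t^2+\frac L8t|t|$, then $\ell\ge\eta^2L^2a^2(d-1)\zeta^2/64$.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
Fix $j\ge2$ and write $p_k=\bar x_k^{(j)}$.

(i) By \eqref{eq:mean}, $\xi_k=\bar g_k^{(j)}-Lp_k$ is a martingale difference sequence. By \eqref{eq:spread} and independence across agents, $\E\xi_k^2\ge\zeta^2/N$. With $b=1+\beta-\eta aL$, the averaged updates read
\[
p_{k+1}=bp_k-\beta p_{k-1}-\eta a\xi_k\qquad(k\ge1).
\]
The impulse response is given by $\psi_{-1}=0$, $\psi_0=1$, and $\psi_{t+1}=b\psi_t-\beta\psi_{t-1}$. It decays geometrically because $0<b<1+\beta$ and $0<\beta<1$. Put $S=\sum_{t\ge0}\psi_t^2$ and $S'=\sum_{t\ge0}\psi_t\psi_{t-1}$. Multiplying the recursion by $\psi_t$ and summing gives $(1+\beta)S'=bS$. Squaring it and summing gives $S-1=(b^2+\beta^2)S-2b\beta S'$. Thus
\[
\frac1S=\frac{a\big((1+\beta)^2-b^2\big)}{1+\beta}\le2\eta a^2L.
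\]
The $\xi_k$ with $k\ge1$ are orthogonal to each other and to $p_0,p_1$. Hence $\liminf_k\E p_k^2\ge\eta^2a^2S\zeta^2/N\ge\eta\zeta^2/(2LN)$. Multiply by $L^2$ and sum over $j$.

(ii) For $k\ge1$, the vector $x_{k+1,i}+\eta a\hat g_{k,i}$ is determined before iteration $k$. So \eqref{eq:spread} gives $\E|x_{k,i}^{(j)}|\ge\eta a\zeta$ for $k\ge2$. The function $\varphi'(t)=\frac L2t+\frac L4|t|$ is convex, so \eqref{eq:mean} yields
\begin{equation}\label{eq:drift}
\E\bar g_k^{(j)}\ge\frac1N\sum_i\E\varphi'\big(x_{k,i}^{(j)}\big)\ge\frac L2\E p_k+\frac L4\eta a\zeta\qquad(k\ge2).
\end{equation}
We may assume $\ell<\infty$. Since $|\varphi'(t)|\ge L|t|/4$, we then have $\E p_k=\mathcal O(\sqrt k)$, and the same holds for $\E z_k^{(j)}=\E(p_k-\beta p_{k-1})/a$. Summing \eqref{eq:z} shows that $\frac1T\sum_{k<T}\E\bar g_k^{(j)}\to0$. By \eqref{eq:drift}, $\limsup_T\frac1T\sum_{k<T}\E p_k\le-\eta a\zeta/2$. Jensen's inequality gives $\liminf_T\frac1T\sum_{k<T}\E p_k^2\ge\eta^2a^2\zeta^2/4$. Multiply by $L^2/16$ and sum over $j$.
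\end{IEEEproof}

\begin{remark}[The step-size range]
Suppose that \eqref{eq:su-bound} holds with hidden constant $K$ at a step size $\eta\le1/L$. Letting $T\to\infty$ and then $\mu\to0$ in the two examples forces
\[
\eta L\le\min\big\{4Ka^2,\ \sqrt{128K/N}\big\}.
\]
This matches \eqref{eq:range2} up to a factor depending only on $K$ and $\rho$. We do not claim that the dependence on $\rho$ is optimal.

The proof in \cite{su} takes $C_\Xi=4a(1+da/N)$ and $C_1=512da^2$. For $\beta$ near $1$, these values allow $\eta L=a/\sqrt8$ in \eqref{eq:su-step}, which is incompatible with any $K$ independent of $\beta$. The discrepancy arises in its Lyapunov step, where error terms of weight $\eta/(1-\beta)$ are recorded with weight $\eta$. With the factor restored, that argument leaves a floor of order $(1-\beta)d\zeta^2/N$ however small $\eta$ is. In \eqref{eq:gamma}, both terms vanish with $\eta$, and this is what makes the quadratic floor attainable.
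\end{remark}

\begin{remark}[The initial disagreement]
Take $d=1$, $N=3$, $W=\frac14I+\frac34J$, $f_i(x)=1-\cos x$, $F^\star=0$, and $\X_0=(4\pi,-2\pi,-2\pi)^\top$, with any admissible $\beta$ and $\eta$. As $\mu\to0$, we have $\G_0\to0$, $\X_1\to(\pi,-\frac\pi2,-\frac\pi2)^\top$, and $\bar x_2\to2\eta a/3$. For $T=3$, the left side of \eqref{eq:su-bound} therefore tends to $\frac13\sin^2(2\eta a/3)>0$. Every $\zeta>0$ is allowed here. If $\tilde V_0$ did not contain $\Xi_0$, the right side would tend to $0$ with $\mu$ and $\zeta$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The convergence theorem for ZO-MGT follows from a second-moment bound for the estimator, a triangle inequality for the network, and a descent inequality for the average iterate. For a fixed spectral gap, the resulting heterogeneity floor has the correct order. It is of order $(1-\beta)^2d\zeta^2/N$ in the worst case precisely when $\eta L$ is at most of order $\min\{(1-\beta)^2,N^{-1/2}\}$. The best dependence on the spectral gap is not determined here.

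\end{document}
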